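# Deterministic Byzantine Gradient-Filters: Comparative Pair Elimination and the Optimal Trade-off Between Cost and Fault-Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparative gradient elimination (CGE) protects distributed stochastic gradient descent (D-SGD) among $n$ agents by evaluating only $n$ norms. Spectral gradient-filters are far more accurate in high dimension, but their deterministic implementations are far more expensive. We determine the trade-off between cost and accuracy, up to logarithmic factors, for sub-Gaussian gradient noise and a small constant fraction of Byzantine agents. The best deterministic filter that evaluates $q$ norms has a worst-case squared error $\tilde\Theta(1+n/\sqrt q)$ times the statistical optimum. The lower bound also covers filters that use arbitrary coordinate-wise operations and unlimited adaptivity. The upper bound comes from a new norm-based filter, *comparative pair elimination*. In dimension $d\le n$, it reduces the error of deterministic nearly linear-time filtering from order $\sqrt d$ to $\tilde O(d^{1/4})$.

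## I. Introduction

Gupta, Liu and Vaidya [1] analyzed D-SGD with the CGE gradient-filter, which discards the gradients of largest norm. Their main argument for CGE is its cost. It takes $O(n(d+\log n))$ time for $n$ gradients in $\mathbb R^d$, against $O(nd\min\{n,d\})$ for spectral filters, and it was competitive with other filters in their experiments. This leaves a basic question. How much fault-tolerance can a filter as cheap as CGE provide, and how much more does additional computation buy? We answer it for deterministic filters.

**Fault-tolerance in distributed learning:** A trusted server minimizes an expected loss $Q(w)$. In iteration $t$, agent $i$ computes a stochastic gradient $\theta+\xi_i$, where $\theta=\nabla Q(w^t)$ and the noise vectors $\xi_i$ are independent. An adversary inspects these gradients and replaces up to $f=\delta n$ of them arbitrarily. This includes the setting of [1], where the faulty set is fixed. The server receives $g_1,\dots,g_n$, and its filter outputs an estimate $\hat\theta$ of $\theta$.

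Let $\sigma^2$ bound the total variance of the noise, and let $\nu^2\le\sigma^2$ bound its variance in any one direction. We call $D=\sigma^2/\nu^2$ the *effective dimension*. For fixed small $\delta>0$ and unlimited computation, the optimal squared error is of order
$$\Psi=\sigma^2/n+\nu^2,$$
and spectral filters attain it [5]–[7].

CGE can be worse by a factor of order $n$. Let $\theta=0$, and let the noise be uniform on $\{\pm\nu\}^D$ with $D\ge n$. If the faulty agents send a common vector of norm $\sigma/2$, CGE keeps every copy. For one sign of that vector, the retained average has error $\Omega(\delta\sigma)$.

**Cost model:** Write $g[j]\in\mathbb R^n$ for the $j$-th coordinates of the $n$ gradients. A *reduction* returns
$$\sum_{j=1}^d\varphi_j(g[j])\pmod{2^b},$$
where $b$ is the word size and the $\varphi_j$ are arbitrary integer-valued maps. A filter makes $q$ reductions, each chosen using the earlier results. It then chooses arbitrary maps $\psi_j$ and outputs $\hat\theta[j]=\psi_j(g[j])$. All other computation is free.

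In fixed-point arithmetic, the norm of any linear combination of gradients costs one reduction, and so does an inner product. Thus the coordinate-wise trimmed mean uses no reductions, and CGE uses $n$. Multi-KRUM, and a spectral filter that forms the Gram matrix, use $\Theta(n^2)$. In informal statements, gradient entries and words have $\Theta(\log(nd))$ bits, and a tilde hides powers of $\log(nd)$.

### A. Summary of our contributions

- **The optimal trade-off:** Theorems 1 and 2 together give the following.

> **Theorem (Informal).** Fix a sufficiently small $\delta>0$. Suppose that the noise is sub-Gaussian and $q\ge n\,\mathrm{polylog}(n)$.
>
> 1. Let $d\ge n$. In the worst case over $\sigma$ and $\nu$, the best deterministic filter with $q$ reductions has squared error $\tilde\Theta(1+n/\sqrt q)$ times $\Psi$.
> 2. Whenever $D\le\min\{d,nq^{1/3}\}$, its squared error is
> $$\tilde\Theta\Big(\frac{\sigma^2}{n}+\nu^2+\sigma\nu\sqrt{\frac nq}\Big).$$

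- **A more accurate filter at nearly the cost of CGE:** Our deterministic filter loses a factor $\tilde O(\sqrt n)$ in time $\tilde O(nd)$, where CGE loses a factor $n$. With unit noise in dimension $d\le n$ and $q$ reductions, its error is $\tilde O(1+(nd/q)^{1/4})$, which is optimal.

- **Spectral accuracy requires spectral cost:** A deterministic filter with squared error $O(\Psi)$ needs $\Omega(n\min\{n,d\}/b)$ reductions in the worst case. Up to the word size, this is the cost of forming the Gram matrix or reading every entry. The bound also holds for randomized filters with failure probability $e^{-\Omega(n)}$.

### B. Comparisons with Related Work

- **Deterministic filters:** For a constant fraction of faults, the guarantees for CGE, multi-KRUM [2], the trimmed mean [3] and geometric median-of-means [4] give squared error of order $\sigma^2$ at best. We know of no earlier deterministic nearly linear-time filter with error $d^{1/2-\Omega(1)}$ when $n=\Theta(d)$.

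- **Randomized filters:** Spectral accuracy is attainable in nearly linear time with coins that the adversary cannot predict [8], [9]. The running time in [9] contains the product of the number of data blocks and the logarithm of the inverse failure probability. Theorem 2(a) shows that such a product is necessary in our model.

- **Computational barriers:** Choudhary, Kolluri and Saxena [10] identify the computation of a maximum-variance direction as the bottleneck of accurate filters, and attack implementations that avoid it. Bhattacharjee et al. [11] study deterministic spectral approximation from matrix entries. Our lower bound is unconditional within the cost model, and it holds for i.i.d. correct gradients.

- **Ideas that we use:** The filter combines spectral downweighting [5], [6], cancellation of inconsistent pairs [13], and a median tournament [14]. Inner products of distinct samples were used for robust mean *testing* in [12]. The lower bound hides the attack in a few coordinates, as in [15]. It changes measure by reverse hypercontractivity, as in [16], and amplifies a rare failure by concentration of measure, as in [17].

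## II. Proposed Algorithm

Consider a center $c$ with squared error $K=\|\theta-c\|^2$. For two typical non-faulty agents, $\langle g_i-c,g_j-c\rangle$ is close to $K$. Averages of these inner products over sets of agents are cheap, because each is one inner product of two sums. If an average is far from $K$, binary search locates an inconsistent pair, and we eliminate both of its members. When the averages are all close to $K$, the mean of the remaining gradients is a better center than $c$.

One inner product has noise of order $\sigma\nu$. To get below that level, we stop the search at a block of about $\Delta$ agents and accumulate evidence in a small table for that block. The integer $\Delta\in[1,n]$ controls the trade-off. The case $\Delta=1$ is plain pair elimination.

Let $L=\ln n$, $\alpha=1/1500$, $\varepsilon=\alpha/300$ and $\gamma=\alpha\sqrt\varepsilon/(144L)$. Let $r=2C_1\sigma\sqrt L$, where $C_1\ge1$ is the constant of Lemma 2. For a sufficiently large absolute constant $C_0$, the target squared error is
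$$\tau=C_0L^3\left(\frac{\sigma^2}{n}+\nu^2+\frac{\sigma\nu}{\sqrt\Delta}+\frac{\sigma^2}{(n\Delta)^{2/3}}\right).\tag{1}$$

---

**Algorithm 1: Comparative Pair Elimination (CPE)**

**Step S1 (rough center):** Scan the gradients while keeping a stack. Push $g_i$ if the stack is empty or $g_i$ is within $2r$ of its top. Otherwise pop the top and skip $g_i$. Let $c$ be the final top, or $g_1$ if the stack is empty.

Apply CGE around $c$ a total of $\lceil\log_2(4n)\rceil$ times. Each time, replace $c$ by the mean of the $n-\lfloor\varepsilon n\rfloor$ received gradients nearest to it.

Replace by $c$ every gradient that is farther than $4r$ from $c$. Set $\bar K=9r^2$.

**Step S2 (refinement):** While $\bar K>\tau$, do the following.

1. Form a list of candidates: $c$, and the output of $\mathsf{Refine}(c,K)$ for every $K=\bar K(1-\gamma)^j\ge\bar K/100$, $j=0,1,\dots$. Aborted calls contribute nothing.
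2. Say that a candidate $x$ *beats* $x'$ if more than $n/2$ gradients are strictly closer to $x$ than to $x'$. The *score* of $x$ is its largest distance to a candidate that it does not beat.
3. Replace $c$ by a candidate of least score, and halve $\bar K$.

Output $\hat\theta=c$.

---

The procedure $\mathsf{Refine}(c,K)$ uses
$$y_i=g_i-c,\qquad M_{ij}=\langle y_i,y_j\rangle-K\quad(i\ne j),\qquad M_{ii}=0,\qquad \Lambda=\frac{\alpha\sqrt\varepsilon\,K\Delta}{6L}.$$
It maintains weights $a_i$, initially $1$, together with
$$W=\sum_i a_i,\qquad u=\frac1n\sum_i a_iy_i .$$
Agent $i$ *deviates* if $|\langle y_i,u\rangle-K|>3\alpha K$.

The agents are partitioned into blocks with sizes in $[\Delta,2\Delta)$. Each block $J$ has a *table*, initially empty. The table holds rows $(M_{ij})_{j\in J}$ for certain eliminated agents $i$, with row weights $v_i$. Its weighted matrix is $T_J=(\sqrt{v_i}\,M_{ij}\sqrt{a_j})$.

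---

**Algorithm 2: $\mathsf{Refine}(c,K)$**

Make $\Delta$ sweeps. In each sweep, do the following for $i=1,\dots,n$.

1. While $\|u\|^2>(1+3\alpha)K$, find $l$ with $a_l>0$ and $\langle y_l,u\rangle\ge\|u\|^2$, and call $\mathsf{Eliminate}(l)$.
2. If $a_i>0$, call $\mathsf{Eliminate}(i)$ when $i$ deviates, and otherwise record the current $u$ as $u_i$.

Choose a sweep in which $W$ decreased least. Return $c$ plus the average of the vectors recorded in that sweep.

$\mathsf{Eliminate}(i)$:

1. Set $a_i=0$. Find a block $J$ with $\big|\sum_{j\in J}a_jM_{ij}\big|\ge\frac{|J|}{n}\big|\sum_ja_jM_{ij}\big|$.
2. Add row $i$ to the table of $J$, with $v_i=1$. Test whether $\|T_J\|\le\Lambda$.
3. If the test fails, let $p,z$ be top unit left and right singular vectors of $T_J$. Decrease each $v_l$ by $sp_l^2$ and each $a_j$ by $sz_j^2$, for the largest $s$ that keeps these weights nonnegative. Then delete row $i$ and all rows of weight below $1/2$.
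4. If $W<(1-\alpha)n$, abort $\mathsf{Refine}$.

---

**Complexity:** Store the partial sums of $a_iy_i$ and of $a_i$ in a binary tree of depth $O(L)$ in which every block is a node. Both searches descend this tree, following a child whose average is at least that of its parent. The search for $l$ uses the $a$-weighted average of $\langle y_l,u\rangle$, which is $n\|u\|^2/W\ge\|u\|^2$ at the root. The search for $J$ uses the average of $\pm a_jM_{ij}$, with the sign of the total.

An elimination takes $O(\Delta+L)$ inner products and vector updates. A call of $\mathsf{Refine}$ makes at most $n$ eliminations and $n\Delta$ sweep steps, and there are $O(L^2)$ calls. Hence CPE uses
$$q=O(n\Delta L^3)$$
reductions, and the same order of vector operations. The remaining work is on scalars, chiefly singular vector computations for tables of size $O(\Delta)\times O(\Delta)$. For $\Delta=1$, the running time is $O(nd\log^3n)$.

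**Precision:** Suppose that the gradient entries are $b_0$-bit integers and $\sigma\ge1$. Round all centers and candidates to multiples of $1/(100nd)$. After each failed test, round the $a_j$ down to multiples of $1/n^2$. Every reduction is then exact with word size $O(b_0+\log(nd))$. A rounded vector moves by at most $\min\{r,\sqrt\tau\}/100$, and a call of $\mathsf{Refine}$ loses at most $2$ units of weight to rounding. Our proof allows for both errors.

### A. Fault-Tolerance Property

**Assumption 1 (Sub-Gaussian noise).** Given the past, $\xi_1,\dots,\xi_n$ are independent, and $\mathbb E\,e^{\langle x,\xi_i\rangle}\le e^{x^\top\Sigma x/2}$ for all $x$ and $i$. Here $\Sigma\succeq0$ satisfies $\operatorname{tr}\Sigma\le\sigma^2$ and $\|\Sigma\|\le\nu^2$.

**Assumption 2 (Smoothness and strong convexity).** $Q$ is $\lambda$-strongly convex with minimizer $w^*$, and $\nabla Q$ is $\mu$-Lipschitz.

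**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds and $f\le\varepsilon n/2$. With probability at least $1-2e^{-c_0n}$ over the noise, for every action of the adversary, the output of Algorithm 1 satisfies*
$$\|\hat\theta-\theta\|^2\le\tau.\tag{2}$$
*Suppose also that Assumption 2 holds and the server sets $w^{t+1}=w^t-\hat\theta/\mu$. Then, with probability at least $1-2te^{-c_0n}$,*
$$\|w^t-w^*\|\le(1-\lambda/\mu)^t\|w^0-w^*\|+\sqrt\tau/\lambda.\tag{3}$$

We have $\sigma\nu\le\sqrt n\,\Psi$ and $\sigma^2/(n\Delta)^{2/3}\le\sqrt{n/\Delta}\,\Psi$. Therefore
$$\tau\le3C_0L^3\sqrt{n/\Delta}\;\Psi=\tilde O(n/\sqrt q)\,\Psi .$$
Moreover, the last term of (1) is at most the third when $D\le n(n\Delta)^{1/3}$. This gives both upper bounds in the informal theorem.

## III. Lower Bound

The next theorem applies to every filter in the cost model, even one that knows $f$, $\sigma$ and $\nu$. In its hard instances, all gradient entries lie in $\{0,\pm\nu\}$.

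**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $1\le f=\delta n\le n$, and let $D=\sigma^2/\nu^2\le d$ be an integer. Consider a filter with $q$ reductions of word size $b$, where $2^b>d$ and $B:=qb\ge n$.*

*(a) Let $6B/D\le h\le n$. Even if the filter is randomized, there are i.i.d. correct gradients satisfying Assumption 1 and a fixed set of at most $f/2$ faulty agents such that*
$$\Pr\Big(\|\hat\theta-\theta\|^2\ge c_1\delta^2\sigma\nu\sqrt{h/B}\Big)\ge e^{-h}/4 .$$
*The faulty agents see neither the correct gradients nor the coins of the filter.*

*(b) Let $B\le\delta^2nD/96$. If the filter is deterministic, there are i.i.d. correct gradients satisfying Assumption 1 and an adversary replacing at most $f$ of them such that*
$$\Pr\Big(\|\hat\theta-\theta\|^2\ge\tfrac14c_1\delta^3\sigma\nu\sqrt{n/B}\Big)\ge1-4e^{-\delta^2n/16}.$$

Fix $\delta$. Part (b) supplies the term $\sigma\nu\sqrt{n/q}$ in the informal theorem. If its condition on $B$ fails, that term is $\tilde O(\nu^2)$ and is covered by the statistical bound $\Psi$. Taking $D=n$ gives the factor $n/\sqrt q$. Taking $D=\min\{n,d\}$ shows that squared error $O(\Psi)$ requires $B=\Omega(n\min\{n,d\})$.

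For randomized filters, part (a) shows that the same accuracy with failure probability below $e^{-h}/4$ requires $B=\Omega(h\min\{n,d\})$, for $h$ between a large constant and $n$.

## IV. Summary

For a small constant fraction of faults, $q$ reductions let a deterministic filter come within a factor $\tilde\Theta(1+n/\sqrt q)$ of the optimal squared error, and no closer. Norm evaluations suffice to attain this trade-off, and coordinate-wise operations cannot improve it.

Theorem 1 assumes sub-Gaussian noise with known bounds $\sigma$ and $\nu$, whereas [1] assumes only bounded variance. Its constants, including the tolerated fraction of faults, are not optimized. We do not know whether the last term of (1) is necessary when $D\gg nq^{1/3}$. Theorem 2 counts reductions on the gradients of one iteration. It is not a lower bound on general running time, or on filters that use several iterations.

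## V. Appendix: Proof of Theorem 1

We may assume that $n$ exceeds any given absolute constant, by taking $c_0$ small. The letter $C$ denotes absolute constants that do not depend on $C_0$.

### A. Useful Observations and Lemmas

**Lemma 1 (Blowing-up inequality [18]).** *Let $Y=(Y_1,\dots,Y_n)$ have independent components, and let $\Pr(Y\in A)>0$. The probability that $Y$ is at Hamming distance at least $t$ from $A$ is at most $e^{-t^2/(2n)}/\Pr(Y\in A)$.*

For a set $U$ of agents, let $\Xi_U$ be the matrix with rows $\xi_i$, $i\in U$. Write $\Xi$ when $U$ contains all agents. Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

**Lemma 2.** *There is an absolute constant $C_1$ such that, with probability at least $1/2$,*
$$\|\Xi_U\|\le C_1\big(\sigma+\nu\sqrt{|U|L}\big)\quad\text{for all }U,\tag{4}$$
$$\|\operatorname{off}(\Xi_U\Xi_U^\top)\|\le C_1\big(\sigma\nu\sqrt{\Delta L}+\nu^2\Delta L\big)\quad\text{for all }|U|\le4\Delta.\tag{5}$$

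*Proof.* For a unit vector $x$, the vector $\Xi_U^\top x$ satisfies the moment generating function bound of Assumption 1. By [19], any such vector has norm above $\sigma+\nu\sqrt{2t}$ with probability at most $e^{-t}$. There are at most $n^m$ sets $U$ of size $m$, and the unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. A union bound with $t=CmL$ gives (4) with probability at least $3/4$.

Next let $R,J$ be disjoint, with $|R|+|J|\le4\Delta$. For unit vectors $x,x'$, conditioning on $\Xi_J$ gives
$$\Pr\Big(|\langle\Xi_R^\top x,\Xi_J^\top x'\rangle|>\nu\sqrt{2t}\,\|\Xi_J\|\Big)\le2e^{-t}.$$
Take $t=C\Delta L$ and a union bound over $R,J$ and their nets. With probability at least $3/4$, all such pairs satisfy $\|\Xi_R\Xi_J^\top\|\le C\nu\sqrt{\Delta L}\,\|\Xi_J\|$.

Finally, $\operatorname{off}(\Xi_U\Xi_U^\top)$ is four times the average, over all $R\subseteq U$, of its $R\times(U\setminus R)$ block padded with zeros. Together with (4), this gives (5) after enlarging $C_1$. ∎

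By Lemmas 1 and 2, with probability at least $1-2e^{-\varepsilon^2n/8}$, we can make (4) and (5) hold by changing fewer than $\varepsilon n/2$ noise vectors. Make this change in the analysis, and count the affected agents as faulty. From now on, (4) and (5) hold, at most $\varepsilon n$ agents are faulty, and the argument is deterministic. In particular, $\|\xi_i\|\le r$ for every $i$.

**Lemma 3.** *After Step S1, $\|c-\theta\|\le3r$, every gradient is within $7r$ of $\theta$, and no non-faulty gradient has been replaced.*

*Proof.* Every cancelled pair contains a faulty agent, so the final stack contains a non-faulty one. Adjacent stack elements are within $2r$ of each other. Hence the initial error $E=\|c-\theta\|$ is at most $3rn$.

All non-faulty gradients are within $r+E$ of $c$, and therefore so are all gradients retained by CGE. A retained faulty gradient is thus within $r+2E$ of $\theta$. Including rounding, the new error is at most
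$$1.01r+\frac{2\varepsilon}{1-\varepsilon}E\le1.01r+E/2 .$$
After $\lceil\log_2(4n)\rceil$ iterations it is at most $2.02r+0.75r\le3r$. The other claims follow from the triangle inequality. ∎

### B. Analysis of Refine

Consider a call with $\tau/100\le K\le9r^2$ and $\|c-\theta\|\le3r$. Then $\|y_i\|\le10r$ for all $i$. Below, "by (1)" means that an inequality follows from $K\ge\tau/100$ when $C_0$ is large enough.

**Lemma 4.** *At the end of every call of $\mathsf{Eliminate}$, each table has at most $\varepsilon\Delta$ rows.*

*Proof.* An agent $i$ is eliminated only when it deviates and $W\ge(1-\alpha)n$. At that moment,
$$\frac1n\sum_{j\ne i}a_jM_{ij}=\big(\langle y_i,u\rangle-K\big)+K\Big(1-\frac{W-a_i}{n}\Big)-\frac{a_i\|y_i\|^2}{n}.$$
The second term lies in $[0,2\alpha K]$. By (1), $a_i\|y_i\|^2/n\le100r^2/n\le\alpha K$. The left side therefore has absolute value at least $\alpha K$, and the chosen block satisfies
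$$\Big|\sum_{j\in J}a_jM_{ij}\Big|\ge\alpha K\Delta.\tag{6}$$

Suppose that the table of $J$ now has $k\ge1$ rows $m_1,\dots,m_k$, listed in order of arrival. Let $a^{(t)}\in[0,1]^J$ be the weights when $m_t$ was tested, and put $a^{(k+1)}=0$. These vectors decrease coordinate-wise in $t$. By (6), we may change the signs of rows so that $\langle m_t,a^{(t)}\rangle\ge\alpha K\Delta$. Then
$$k\alpha K\Delta\le\sum_{t\le t'\le k}\big\langle m_t,\;a^{(t')}-a^{(t'+1)}\big\rangle.\tag{7}$$

Each of these rows passed its test on arrival, and its weight has always been at least $1/2$. Thus, for every $t$, the matrix with rows $m_1,\dots,m_t$ and columns scaled by $\sqrt{a^{(t)}}$ has norm at most $\sqrt2\Lambda$.

We use the dyadic decomposition from the Rademacher–Menshov inequality. It splits the pairs $t\le t'$ into at most $\log_2k+2\le3L$ families of rectangles $I\times I'$. One family is the diagonal. Each other family pairs the left and right halves of the dyadic intervals of one length. Thus $\max I\le\min I'$, and within a family the intervals $I$ are disjoint, as are the intervals $I'$.

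For one rectangle, put $t_0=\min I'$ and $x=a^{(t_0)}-a^{(\max I'+1)}$. Since $0\le x\le a^{(t_0)}$, its contribution to (7) is at most
$$\sqrt2\Lambda\sqrt{|I|}\,\Big(\sum_{j:\,x_j>0}x_j^2/a^{(t_0)}_j\Big)^{1/2}\le\sqrt2\Lambda\sqrt{|I|\,\|x\|_1}.$$
Within a family, the values $|I|$ sum to at most $k$, and the values $\|x\|_1$ sum to at most $2\Delta$. By Cauchy–Schwarz, the family contributes at most $2\Lambda\sqrt{k\Delta}$. Hence
$$k\alpha K\Delta\le6L\Lambda\sqrt{k\Delta}=\alpha K\Delta\sqrt{\varepsilon k\Delta},$$
which gives $k\le\varepsilon\Delta$. ∎

Write $e=\theta-c$, so that $y_i=e+\xi_i$ for non-faulty $i$. We say that the guess $K$ is *correct* if $(1-\gamma)K\le\|e\|^2\le K$.

**Lemma 5.** *If $K$ is correct, $\mathsf{Refine}(c,K)$ does not abort.*

*Proof.* Call an agent *good* if it is non-faulty and $|\langle\xi_i,e\rangle|\le\gamma K$, and *bad* otherwise. The number of non-faulty bad agents is at most $\|\Xi\|^2/(\gamma^2K)$. By (4) and (1), this is at most $\varepsilon n$. So at most $2\varepsilon n$ agents are bad.

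For distinct good agents,
$$M_{ij}=\langle\xi_i,\xi_j\rangle+\langle\xi_i+\xi_j,e\rangle+\|e\|^2-K,$$
which differs from $\langle\xi_i,\xi_j\rangle$ by at most $3\gamma K$. By Lemma 4, a table under test has at most $2\Delta$ rows and $2\Delta$ columns. By (5) and (1), the submatrix of $T_J$ on good rows and good columns has norm at most
$$C_1\big(\sigma\nu\sqrt{\Delta L}+\nu^2\Delta L\big)+6\gamma K\Delta\le\Lambda/4+\Lambda/4 .$$

Suppose that a test fails. Let $p_{\rm bad}$ and $z_{\rm bad}$ be the restrictions of the singular vectors to bad agents. Then
$$\|T_J\|=p^\top T_Jz\le\Lambda/2+\|T_J\|\big(\|p_{\rm bad}\|+\|z_{\rm bad}\|\big).$$
Since $\|T_J\|>\Lambda$, we get $\|p_{\rm bad}\|^2+\|z_{\rm bad}\|^2\ge1/8$. The test removes weight $2s$ in total, so at least $1/16$ of the removed weight belongs to bad agents.

Each agent has one weight $a_i$ and at most one row weight $v_i$. Bad agents therefore supply at most $4\varepsilon n$ units of weight. It follows that failed tests remove at most $64\varepsilon n$ units in total, or $65\varepsilon n$ including rounding.

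We count eliminated agents according to what happened to their rows.

- Every failed test brings a positive weight to zero. That weight started at $1$ and was lowered only by failed tests and rounding. So at most $65\varepsilon n$ rows were deleted on arrival.
- At most $130\varepsilon n$ rows were deleted because their weight fell below $1/2$.
- At most $\varepsilon n$ rows remain in the tables, by Lemma 4.

Thus at most $196\varepsilon n$ agents have been eliminated. At every check for abortion,
$$n-W\le196\varepsilon n+65\varepsilon n<\alpha n .\qquad∎$$

**Lemma 6.** *If $K$ is correct, the output of $\mathsf{Refine}(c,K)$ before rounding is within $\sqrt K/10$ of $\theta$.*

*Proof.* In the chosen sweep, $W$ decreases by at most $n/\Delta$. Hence the path of $u$ during that sweep has length at most $10r/\Delta$.

Let $P$ be the set of agents for which a vector is recorded in that sweep, and let $P'$ be its non-faulty part. Every agent with positive final weight is in $P$, so $|P|\ge(1-\alpha)n$. For $i\in P$,
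$$\|u_i\|^2\le(1+3\alpha)K,\qquad\langle y_i,u_i\rangle\ge(1-3\alpha)K .$$
Consequently $\|u_i-e\|^2\le5K$ for all $i\in P$. For $i\in P'$, substituting $e=y_i-\xi_i$ in the cross term gives
$$\|u_i-e\|^2\le9\alpha K+2\langle\xi_i,u_i\rangle.\tag{8}$$

The adversary can correlate $u_i$ with $\xi_i$, but the short path of $u$ limits the total correlation. Put $\ell=\lceil16r^2/(\alpha^2K)\rceil$. Then $\ell\le32r^2/(\alpha^2K)$, and $\ell\le n$ by (1). By (4) and (1), any sum of at most $\ell$ distinct noise vectors has norm at most
$$C_1\sqrt\ell\big(\sigma+\nu\sqrt{\ell L}\big)\le\ell\Big(\frac{r}{2\sqrt\ell}+C_1\nu\sqrt L\Big)\le\frac{\alpha\ell\sqrt K}{4}.$$
Split $P'$, in sweep order, into at most $2n/\ell$ consecutive runs of at most $\ell$ agents. Summation by parts in each run, with $\|u_i\|\le2\sqrt K$, gives
$$\sum_{i\in P'}\langle\xi_i,u_i\rangle\le\frac{\alpha\ell\sqrt K}{4}\Big(\frac{4n\sqrt K}{\ell}+\frac{10r}{\Delta}\Big)\le\alpha Kn+\frac{80r^3}{\alpha\Delta\sqrt K}\le2\alpha Kn .$$
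The last inequality uses the term $\sigma^2/(n\Delta)^{2/3}$ of (1).

Combining this with (8) and convexity,
$$\Big\|\frac1{|P|}\sum_{i\in P}u_i-e\Big\|^2\le\frac{9\alpha+4\alpha+5\varepsilon}{1-\alpha}K\le14\alpha K<\frac K{100}.\qquad∎$$

### C. Proof of (2) and (3) in Theorem 1

We show that Step S2 preserves the inequality $\|c-\theta\|^2\le\bar K$. It holds initially by Lemma 3.

Consider one iteration of Step S2. Either $\|c-\theta\|^2<\bar K/100$, or one of the guesses $K$ is correct. By Lemma 6, in both cases some candidate $x^*$ is within $0.11\sqrt{\bar K}$ of $\theta$, including rounding.

For any unit vector $z$, at most $100\|\Xi\|^2/\bar K$ agents have $|\langle\xi_i,z\rangle|>0.1\sqrt{\bar K}$. By (4) and (1), this number is at most $n/4$. Hence more than half of the gradients satisfy
$$\langle g_i-x^*,z\rangle\le0.21\sqrt{\bar K}.$$
Taking $z$ in the direction of $x-x^*$ shows that $x^*$ beats every candidate $x$ with $\|x-x^*\|>0.42\sqrt{\bar K}$. Such an $x$ does not beat $x^*$, so its score exceeds $0.42\sqrt{\bar K}$. The score of $x^*$ is at most that value. The selected candidate is therefore within $0.42\sqrt{\bar K}$ of $x^*$, and within $0.53\sqrt{\bar K}<\sqrt{\bar K/2}$ of $\theta$.

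The loop ends with $\bar K\le\tau$, which proves (2).

Under Assumption 2, the map $w\mapsto w-\nabla Q(w)/\mu$ contracts distances to $w^*$ by the factor $1-\lambda/\mu$. Whenever (2) holds,
$$\|w^{t+1}-w^*\|\le(1-\lambda/\mu)\|w^t-w^*\|+\sqrt\tau/\mu .$$
A union bound over the iterations and a geometric sum give (3). ∎

## VI. Appendix: Proof of Theorem 2

We split the coordinates into groups and attack one coordinate in each group, chosen so that a fault-free execution reveals little about it. We then show that, under the attack, the filter still behaves as in a fault-free execution with probability at least $e^{-h}/4$.

### A. A Useful Lemma

Give $\{\pm1\}^n$ the uniform measure. Let $\mathsf N\rho(z)=\mathbb E\,\rho(x)$, where independently $x_i=z_i$ with probability $3/4$ and $x_i=-z_i$ otherwise.

**Lemma 7.** *If $\rho\ge0$ and $\mathbb E\rho=1$, then $\mathbb E[-\ln\mathsf N\rho]\le\frac13\mathbb E[\rho\ln\rho]$.*

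*Proof.* Borell's reverse hypercontractive inequality [20], [21], at correlation $1/2$, states that $\|\mathsf N\rho\|_{s'}\ge\|\rho\|_s$ whenever $s'<s<1$ and $(1-s)/(1-s')\ge1/4$. Here $\|\cdot\|_0$ is the geometric mean. With $s=3/4$ and $s'=0$, it gives
$$\mathbb E\ln\mathsf N\rho\ge\tfrac43\ln\mathbb E\big[\rho\cdot\rho^{-1/4}\big]\ge-\tfrac13\mathbb E[\rho\ln\rho].$$
The last step is Jensen's inequality under the measure with density $\rho$. ∎

### B. Proof of part (a)

Rescale so that $\nu=1$, and set all coordinates after the first $D$ to zero. Let $\mathbb P_0$ be the fault-free distribution under which the $nD$ remaining entries are independent uniform signs. Under $\mathbb P_0$ we have $\theta=0$. Put
$$k=\Big\lfloor\sqrt{\frac{Dh}{6B}}\Big\rfloor,\qquad p=\frac\delta4,\qquad m=\frac{p}{2(1-p)} .$$
The hypotheses give $1\le k\le D$. Partition the $D$ coordinates into $k$ groups, each of size at least $D/(2k)$.

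**The transcript.** Append one reduction that counts the coordinates $j\le D$ with $\hat\theta[j]\le-m/2$. Let $\mathcal F$ be the event that this count is less than $k/2$.

Let $\Pi$ consist of the coins of the filter and, for each of the $q+1$ reductions, the $k$ partial sums modulo $2^b$ over the groups. The transcript $\Pi$ determines $\mathcal F$ and all the maps used in the reductions. Thus, for fixed coins, the event $\{\Pi=\pi\}$ imposes a separate condition on the data of each group. In particular, under $\mathbb P_0$ the groups are independent given $\Pi$, and also given any prefix of $\Pi$.

Apply the chain rule to the mutual information between one group's data and $\Pi$. By this conditional independence, only that group's own partial sums contribute. The information is therefore at most $(q+1)b\ln2\le2B$.

The vectors $g[j]$ within a group are independent, so their mutual informations with $\Pi$ sum to at most $2B$. Hence group $s$ contains a coordinate $j_s$ with
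$$I(g[j_s];\Pi)\le4Bk/D\tag{9}$$
under $\mathbb P_0$. This information is averaged over the coins, so $j_s$ does not depend on them. Let $\rho_{s,\pi}$ be the density of $g[j_s]$ given $\Pi=\pi$, relative to the uniform measure.

**The attack.** For a set $S$ of faulty agents, define $\mathbb P_S$ by keeping all entries independent signs and changing only their means. In the coordinates $j_1,\dots,j_k$, the mean is $1/2$ for agents in $S$ and $-m$ for the others. All other means remain zero.

The non-faulty gradients are i.i.d. Their mean $\theta$ equals $-m$ in the $k$ chosen coordinates and zero elsewhere. By Hoeffding's lemma, they satisfy Assumption 1 with $\Sigma$ equal to the identity on the first $D$ coordinates.

Since the conditions on the groups are separate, and only one coordinate per group has changed its law,
$$\frac{d\mathbb P_S^{\Pi}}{d\mathbb P_0^{\Pi}}(\pi)=\prod_{s=1}^k\mathbb E_S\,\rho_{s,\pi}(g[j_s]),\tag{10}$$
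where the superscript denotes the law of $\Pi$ and $\mathbb E_S$ is expectation under $\mathbb P_S$.

Now let $S$ contain each agent independently with probability $p$. Given $S$, set $z_i=1$ for $i\in S$, and let the other $z_i$ be independent signs with mean $-p/(1-p)$. Unconditionally, $z$ is uniform on $\{\pm1\}^n$. Moreover,
$$\mathbb E_S\,\rho_{s,\pi}(g[j_s])=\mathbb E[\mathsf N\rho_{s,\pi}(z)\mid S].$$

Take the negative logarithm of (10), and average over $\pi\sim\mathbb P_0^\Pi$ and an independent $S$. Jensen's inequality, Lemma 7 and (9) give
$$\mathbb E\,\mathrm{KL}\big(\mathbb P_0^\Pi\,\|\,\mathbb P_S^\Pi\big)\le\frac13\sum_{s=1}^kI(g[j_s];\Pi)\le\frac{4Bk^2}{3D}.$$
The order of the arguments of the divergence matters. The transcript is drawn from the fault-free distribution, so adaptivity cannot correlate it with $S$.

By Markov's inequality, $|S|\le f/2$ with probability at least $1/2$. We can therefore fix $S$ with $|S|\le f/2$ and
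$$\mathrm{KL}\big(\mathbb P_0^\Pi\,\|\,\mathbb P_S^\Pi\big)\le\frac{8Bk^2}{3D}\le\frac h2.\tag{11}$$

**The error.** Suppose first that $\mathbb P_0(\mathcal F)<1/2$. Then, with no faults, the squared error is at least $km^2/8$ with probability greater than $1/2$.

Otherwise, (11) and data processing give
$$\frac h2\ge\frac12\ln\frac1{\mathbb P_S(\mathcal F)}-\ln2,$$
so $\mathbb P_S(\mathcal F)\ge e^{-h}/4$. On $\mathcal F$, more than $k/2$ of the chosen coordinates have $\hat\theta[j]>-m/2$, although $\theta[j]=-m$. The squared error is again at least $km^2/8$.

Finally, $m\ge\delta/8$ and $k\ge\frac12\sqrt{Dh/(6B)}$. Restoring the scale and using $\nu^2\sqrt D=\sigma\nu$ proves part (a). ∎

### C. Proof of part (b)

Apply part (a) with $h=\delta^2n/16$. In either case of its proof, the received gradients are independent across agents. The filter is deterministic, so the inputs on which it makes the stated error form a fixed set $A$, of probability at least $e^{-h}/4$.

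The adversary first carries out the attack of part (a), which replaces at most $f/2$ gradients. By Lemma 1, the resulting input differs from a member of $A$ in fewer than $f/2$ gradients, except with probability at most
$$4e^{h}e^{-f^2/(8n)}=4e^{-\delta^2n/16}.$$
When such a member exists, the adversary replaces those gradients as well. It has then replaced at most $f$ gradients, and the squared error is at least
$$c_1\delta^2\sigma\nu\sqrt{h/B}=\tfrac14c_1\delta^3\sigma\nu\sqrt{n/B}.\qquad∎$$
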